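# Suns, proximal mappings and weak compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Vlasov asserts that a boundedly compact subset of a Banach space is a sun whenever its sets of nearest points are acyclic. Answering a question of Alimov, we show that this fails for boundedly weakly compact sets. For suitable norms on $\ell_2$, arbitrarily close to the Hilbert norm, we construct a weakly closed set which is not a sun, although its sets of nearest points are acyclic in both the norm and the weak topology. This set is unbounded and is not a Tchebyshev set. An approximate form of Vlasov's theorem, expressed through Moreau envelopes, does hold for boundedly weakly compact sets in every Banach space. We deduce that, if the norm is Gâteaux differentiable, every weakly compact Tchebyshev set is convex. The same holds for boundedly weakly compact Tchebyshev sets if, in addition, the space has the point of continuity property or a strictly convex dual norm.

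*Keywords:* Sun; Metric projection; Acyclic set; Weak compactness; Moreau envelope; Proximal mapping; Tchebyshev sets

## 1. Introduction

Let $(X,\|\cdot\|)$ be a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$. For $\lambda>0$, the Moreau envelope and the proximal mapping of $f$ are

$$e_\lambda f(x):=\inf_{y\in X}\Big[f(y)+\frac1{2\lambda}\|x-y\|^2\Big],\qquad P_\lambda f(x):=\operatorname*{arg\,min}_{y\in X}\Big[f(y)+\frac1{2\lambda}\|x-y\|^2\Big].$$

For the indicator function $\psi_S$ of a set $S$, they reduce to $d_S^2/(2\lambda)$ and to the metric projection $P_S$. The set $S$ is a *Tchebyshev set* when every $P_S(x)$ is a singleton. J.J. Moreau [11] proved that $P_\lambda f$ is single-valued for a proper lower semicontinuous convex function on a Hilbert space. The converse problem, of recovering the shape of $f$ or $S$ from the sets of minimizers, has been studied along two lines (see [2,17] for sets and [18] for functions).

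The first line is topological. A set $S$ is a *sun* if every $x\notin S$ has a nearest point $y\in P_S(x)$ such that

$$y\in P_S\big(y+t(x-y)\big)\quad\text{for all }t\ge0.\tag{1.1}$$

Using the Eilenberg–Montgomery fixed point theorem [7], L.P. Vlasov proved the following (see [14,17]): *a boundedly compact subset $S$ of a Banach space is a sun provided that $P_S(x)$ is acyclic for every $x$.* Nothing is required of the norm, and when the norm is smooth every sun is convex. Some compactness is needed. C.B. Dunham [6] found a Tchebyshev set in $C[0,1]$ which is not a sun, and I. Bardamov and Y. Skvortsov [3] recently constructed nonconvex Tchebyshev sets in Hilbert space. The latter sets are not weakly closed.

The second line asks only for weak compactness and imposes conditions on the norm. Weakly closed Tchebyshev sets are convex in spaces which are uniformly convex and uniformly smooth (V. Klee [10]), in uniformly smooth spaces (Vlasov [16]), and in smooth reflexive spaces with the Kadec–Klee property (see [2,5]). A. Jourani, L. Thibault and D. Zagrodny [8, Theorems 3.8 and 4.5] derived the same conclusion, in reflexive spaces with a uniformly Gâteaux differentiable norm, from the differentiability of the Moreau envelope. A sufficient condition for the convexity of weakly compact Tchebyshev sets was also given by V. Kanellopoulos [9].

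It is natural to expect that the conditions on the norm only compensate for a missing fixed point argument. A.R. Alimov [1, Section 4] posed the problem of extending Vlasov's theorem to boundedly weakly compact sets, at least in separable spaces. The obstacle is that $P_S$ is then upper semicontinuous only from the norm topology to the weak topology.

Our main result, Theorem 3.1, shows that no such extension exists. The counterexample is the epigraph of a weakly lower semicontinuous Lipschitz function, in a space arbitrarily close to $\ell_2$. Its sets of nearest points are acyclic in both topologies, and (1.1) fails at a point which has a unique nearest point.

We then show what remains of the fixed point argument. Theorem 4.1 gives approximate versions of the rays (1.1), in every Banach space, for functions satisfying a weak compactness condition and a growth condition and having weakly acyclic proximal sets. In Section 5 these approximate rays yield convexity under plain Gâteaux differentiability of the norm, provided that the domain is bounded, or the dual norm is strictly convex, or the proximal mappings are single-valued and the space has the point of continuity property. In particular, weakly compact Tchebyshev sets are convex in every smooth Banach space.

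Our example is not a Tchebyshev set. We do not decide whether weakly compact Tchebyshev sets are suns in every Banach space, a question also recalled in [1].

## 2. Preliminaries

We put $q:=\frac12\|\cdot\|^2$ on $X$ and $q^*:=\frac12\|\cdot\|_*^2$ on $X^*$. The space is *smooth* if its norm is Gâteaux differentiable off zero, and then $J$ denotes the Gâteaux derivative of $q$. A set is *boundedly weakly compact* if its intersection with each closed ball is weakly compact. The space has the *point of continuity property* if every nonempty bounded weakly closed set has nonempty relatively weakly open subsets of arbitrarily small diameter. Spaces with the Radon–Nikodým property have it.

Fix a nonzero abelian group of coefficients. A paracompact Hausdorff space is *acyclic* if it is nonempty and its reduced Čech cohomology vanishes. A subset of $X$ is *weakly acyclic* if it is acyclic in the weak topology. We use three facts from [13, Chapter 6].

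(A1) Contractible spaces are acyclic.

(A2) The union of two closed acyclic subspaces with acyclic intersection is acyclic (Mayer–Vietoris).

(A3) A continuous map between compact Hausdorff spaces, all of whose fibers are acyclic, induces an isomorphism in cohomology (Vietoris–Begle).

The next lemma is a form of the theorems of Eilenberg–Montgomery [7] and Begle [4].

**Lemma 2.1.** *Let $B\subset\mathbb R^n$ be a compact convex body, $\Gamma$ a compact Hausdorff space, and $\pi,\rho:\Gamma\to B$ continuous maps. If all fibers of $\pi$ are acyclic, then $\pi(\gamma)=\rho(\gamma)$ for some $\gamma\in\Gamma$.*

**Proof.** We may suppose that $B$ is a Euclidean ball. If there is no coincidence, let $\varphi(\gamma)$ be the last point of $B$ on the half-line from $\rho(\gamma)$ through $\pi(\gamma)$. Then $\varphi:\Gamma\to\partial B$ is continuous and agrees with $\pi$ on $\Gamma_0:=\pi^{-1}(\partial B)$. By (A3), the map $\tilde H^{n-1}(\partial B)\to\tilde H^{n-1}(\Gamma_0)$ induced by $\pi$ is an isomorphism of nonzero groups. But it factors through $\tilde H^{n-1}(\Gamma)$, which is zero by (A3). □

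## 3. Failure of Vlasov's theorem for weakly closed sets

We first construct a weakly compact convex set $\Delta$ and a Lipschitz function $F$ whose sublevel sets meet the homothets of $\Delta$ in acyclic sets. The origin will be the only minimizer of $F$ on $\frac12\Delta$, but will not minimize $F$ on $7\Delta$. We then turn $\Delta$ into a face of a unit ball.

The coordinates are arranged in blocks, and the basic rule is that once a block has a positive entry, every later block must have an entry at least $1$. Such a jump, invisible in any fixed coordinate, is also behind Dunham's example [6]. Here each block has entries of many different weights. The light entries allow the rule to be obeyed at small cost, and the heavier ones take over when the light ones are perturbed.

Let $H$ be the Hilbert space of real families $x=(x_{k,i})_{k\ge1,\ 0\le i\le k}$ with

$$|x|^2:=\sum_{k,i}2^{-i}x_{k,i}^2<\infty .$$

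The entries with first index $k$ form the $k$-th *block*. Inequalities and the maximum $\vee$ are taken entrywise. Put

$$p_k(x):=\max_i x_{k,i},\qquad a_k(x):=\max_i2^{-i}x_{k,i},$$

$$D:=\Big\{x:\ 0\le x_{k,i}\le1\text{ for all }k,i,\ \ \sum_ka_k(x)\le1\Big\}.$$

A family satisfying the conditions which define $D$ has

$$\sum_i2^{-i}x_{k,i}^2\le\sum_i\min\{2^{-i},\,2^ia_k(x)^2\}\le4a_k(x),$$

as one sees by separating the indices with $2^{-i}\le a_k(x)$ from the others. It therefore belongs to $H$, with $|x|\le2$. Thus $D$ is convex and weakly compact, and $0\le x'\le x\in D$ implies $x'\in D$. On bounded sets the weak topology is that of entrywise convergence.

For $c\ge0$ and $n\ge1$ define

$$E_n(c):=\{x\in H:\ p_k(x)\ge1-2^kc\ \text{ for all }k\ge n\},$$

$$G(c):=\{x\in H:\ \text{for every }j\ge1,\ \ p_j(x)\le2^jc\ \text{ or }\ x\in E_{j+1}(c)\}.$$

Note that $E_1(c)\subset G(c)$, and that increasing entries preserves membership in $E_n(c)$.

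**Lemma 3.1.** *For $z\in H$ and $t\ge0$, each of the sets $E_n(c)\cap(z+tD)$ and $G(c)\cap(z+tD)$ is either empty or contractible in both the norm and the weak topology.*

**Proof.** Suppose that $\Omega:=\{\eta\in tD:\ z+\eta\in E_n(c)\}$ is nonempty. For $k<n$ put $\alpha_k:=0$. For $k\ge n$ let $\alpha_k$ be the least $\alpha\ge0$ such that

$$\max_i\big(z_{k,i}+\min\{t,2^i\alpha\}\big)\ge1-2^kc .$$

Every $\eta\in\Omega$ satisfies $\eta_{k,i}\le\min\{t,2^ia_k(\eta)\}$. Hence $\alpha_k$ exists and $\alpha_k\le a_k(\eta)$.

Define $\eta^*_{k,i}:=\min\{t,2^i\alpha_k\}$. Then $a_k(\eta^*)\le\alpha_k$, so $\eta^*\in\Omega$. Moreover $a_k(\eta\vee\eta^*)=a_k(\eta)$ for all $\eta\in\Omega$ and all $k$, so $\eta\vee\eta^*\in tD$. The segments from $\eta$ to $\eta\vee\eta^*$ and from $\eta\vee\eta^*$ to $\eta^*$ therefore lie in $\Omega$. Since $\eta\mapsto\eta\vee\eta^*$ is continuous on $\Omega$ in both topologies, these segments contract $\Omega$. This contraction preserves the set of those $\eta$ whose first $n-1$ blocks vanish.

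Now suppose that $\Omega':=\{\eta\in tD:\ z+\eta\in G(c)\}$ is nonempty. Let $n$ be the least $j$ with $p_j(z)>2^jc$, and $n:=\infty$ if there is none. For $s\in[0,\infty]$ let $R_s$ multiply the $k$-th block by $\min\{1,(k-s)^+\}$. Thus $R_0$ is the identity and $R_\infty=0$. The map $(s,\eta)\mapsto R_s\eta$ is continuous on $[0,\infty]\times tD$ in both topologies.

We claim that $R_s\Omega'\subset\Omega'$ for $s\in[j-1,j]$ and every integer $1\le j\le n$. Let $\eta\in\Omega'$, and put $x:=z+\eta$, $x':=z+R_s\eta$. Suppose that $p_l(x')>2^lc$. Then $l\ge j$, because $x'$ agrees with $z$ in the blocks before $j$. Since $x\ge x'$, we also have $p_l(x)>2^lc$, whence $x\in E_{l+1}(c)$. As $x$ and $x'$ agree after block $j$, we get $x'\in E_{l+1}(c)$. This proves the claim.

If $n=\infty$, then $0\in\Omega'$ and the maps $R_s$ contract $\Omega'$. If $n<\infty$, they deform $\Omega'$ into

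$$\{\eta\in tD:\ \text{the first }n\text{ blocks of }\eta\text{ vanish},\ z+\eta\in E_{n+1}(c)\}.$$

This set is contained in $\Omega'$, and it is contractible by the first part of the proof. □

We add one variable. Let $Y:=\mathbb R\times H$ with its Hilbert norm, still written $|\cdot|$, and let

$$\Delta:=\{(y,x):\ 0\le y\le1,\ x\in(1-y)D\}.$$

This is the convex hull of $(1,0)$ and $\{0\}\times D$. It is weakly compact, contains $0$, and lies in the ball of radius $2$. For $c\ge0$ put

$$A(c):=\{(y,x):\ y\le c,\ x\in G(c)\},$$

$$U(c):=\{(y,x):\ y\ge c,\ (x+(y-c)D)\cap E_1(c)\ne\emptyset\},$$

and $N(c):=A(c)\cup U(c)$. The functions $p_k$ are weakly continuous and $D$ is weakly compact. Consequently

$$\{(c,w):w\in A(c)\}\ \text{ and }\ \{(c,w):w\in U(c)\}\ \text{ are weakly closed in }\mathbb R_+\times Y.\tag{3.1}$$

**Lemma 3.2.** *For $\zeta\in Y$ and $t,c\ge0$, the set $N(c)\cap(\zeta+t\Delta)$ is either empty or acyclic in both topologies.*

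**Proof.** Write $\zeta=(b,z)$ and

$$Q:=\zeta+t\Delta=\{(y,x):\ b\le y\le b+t,\ x\in z+(b+t-y)D\}.$$

If $A(c)\cap Q$ is nonempty, then $b\le c$. Decreasing $y$ linearly to $b$ deforms $A(c)\cap Q$ onto $\{b\}\times(G(c)\cap(z+tD))$. So it is contractible by Lemma 3.1.

The set $U(c)\cap Q$, if nonempty, is star-shaped about $(b+t,z)$. Indeed, let $(y,x)$ belong to it, and take $\eta\in(y-c)D$ with $x+\eta\in E_1(c)$. For $\theta\in[0,1]$ put $(y_\theta,x_\theta):=(1-\theta)(y,x)+\theta(b+t,z)$. Then $y_\theta\ge c$ and

$$(x+\eta)-x_\theta=\eta+\theta(x-z)\in\big(y-c+\theta(b+t-y)\big)D=(y_\theta-c)D .$$

Suppose that both sets are nonempty. Then $b\le c\le b+t$, and their intersection is

$$\{c\}\times\big(E_1(c)\cap(z+(b+t-c)D)\big).$$

It contains the point $(c,x+\eta)$ just considered, so it is contractible by Lemma 3.1. The conclusion follows from (A1) and (A2). □

The next lemma contains the decisive property (b): the set $N(0)$ has interior points, although the rule defining it involves infinitely many blocks.

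**Lemma 3.3.** *Let $m:=(7,0)\in7\Delta$.*

(a) *If $w\in N(c)$ and $\gamma\ge3|w'-w|$, then $w'\in N(c+\gamma)$.*

(b) *If $|w-m|\le1$, then $w\in U(0)$.*

(c) *$N(0)\cap\frac12\Delta=\{0\}$.*

**Proof.** (a) Write $w=(y,x)$, $w'=(y',x')$, $\delta:=|w'-w|$ and $c':=c+\gamma$. Corresponding entries of $x$ and $x'$ in block $k$ differ by at most $2^{k/2}\delta\le2^k\gamma$. Hence $w\in A(c)$ implies $w'\in A(c')$.

Suppose that $w\in U(c)$, and take $\eta\in D$ with $x+(y-c)\eta\in E_1(c)$. Put $s:=(y'-c')^+$, so that $s\ge y-c-\delta-\gamma$. In block $k$, each entry of $x'+s\eta$ is at least the corresponding entry of $x+(y-c)\eta$ minus

$$2^{k/2}\delta+\delta+\gamma\le2^k\gamma .$$

Thus $x'+s\eta\in E_1(c')$. If $y'\ge c'$, this gives $w'\in U(c')$. Otherwise $s=0$ and $w'\in A(c')$.

(b) Here $w=(y,x)$ with $y\ge6$ and $|x|\le1$. In particular $x_{k,0}\ge-1$ for every $k$. Let $i_k$ be the largest $i\le k$ with $x_{k,i}\ge-1$. Either $i_k=k$ or $x_{k,i_k+1}<-1$, and in both cases

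$$2^{-i_k}\le2^{-k}+2\sum_i2^{-i}x_{k,i}^2 .$$

Hence $\sum_k2^{-i_k}\le3$. Let $\eta$ have the entry $2$ at each place $(k,i_k)$ and $0$ elsewhere. Then $\eta\in6D\subset yD$ and $x+\eta\in E_1(0)$.

(c) Clearly $0\in A(0)$. If $(y,x)\in\frac12\Delta$, then $x+yD\subset\frac12D$, and $\frac12D$ meets no $E_n(0)$. So $(y,x)\notin U(0)$. If $(y,x)\in A(0)$, then $y\le0$ and $p_j(x)\le0$ for all $j$, which forces $(y,x)=0$. □

**Proposition 3.1.** *There is a $4$-Lipschitz, weakly lower semicontinuous function $F:Y\to\mathbb R$ such that:*

(a) *every sublevel set of $F$ meets every $\zeta+t\Delta$, $t\ge0$, in a set which is empty or acyclic in both topologies;*

(b) *$F(0)=0$, $F>0$ on $\frac12\Delta\setminus\{0\}$, and $F(m)=-1$.*

**Proof.** Put $F_0(w):=\inf\{c\ge0:\ w\in N(c)\}$. By Lemma 3.3(a), the sets $N(c)$ increase with $c$, and $F_0$ is finite and $3$-Lipschitz. By (3.1), $\{F_0\le c\}=N(c)$ for $c\ge0$. Define

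$$F(w):=F_0(w)-(1-|w-m|)^+ .$$

By Lemma 3.3(b), $F_0$ vanishes wherever the second term does not. So $\{F\le c\}$ equals $N(c)$ for $c\ge0$, and is a closed ball or empty for $c<0$. These sets are weakly closed, and (a) follows from Lemma 3.2. Assertion (b) follows from Lemma 3.3(b),(c). □

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$. On the separable Hilbert space $(X,|\cdot|)$ of infinite dimension there are a norm with*

$$(1+2\varepsilon)^{-1}|\cdot|\le\|\cdot\|\le|\cdot|$$

*and a weakly closed, hence boundedly weakly compact, set $S$ with the following properties in $(X,\|\cdot\|)$.*

(a) *For every $z\in X$, the set $P_S(z)$ is nonempty and acyclic in both the norm and the weak topology.*

(b) *There is $z_0\notin S$ such that $P_S(z_0)=\{0\}$ and $0\notin P_S(14z_0)$.*

*In particular, $S$ is not a sun.*

**Proof.** Take $X:=Y\times\mathbb R$, with Hilbert unit ball $\mathbb B$, and put

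$$\Sigma:=\tfrac\varepsilon2\Delta\times\{1+\varepsilon\},\qquad B:=\overline{\mathrm{co}}\big(\mathbb B\cup\Sigma\cup(-\Sigma)\big).$$

Since $\mathbb B\subset B\subset(1+2\varepsilon)\mathbb B$, the set $B$ is the unit ball of a norm $\|\cdot\|$ with the stated bounds. Writing $\operatorname{dist}$ for the Hilbert distance in $Y$, we have

$$\varepsilon\operatorname{dist}\big(w,\tfrac\varepsilon2\Delta\big)\le1+\varepsilon-h\quad\text{for all }(w,h)\in B.\tag{3.2}$$

Indeed, this inequality defines a closed convex set, and it holds on $\mathbb B$, on $\Sigma$ and on $-\Sigma$.

Let $g:=\frac\varepsilon5F$ and $S:=\{(w,h):\ h\ge g(w)\}$. This set is weakly closed, so all sets $P_S(z)$ are nonempty. For $z\in S$ assertion (a) is trivial. Fix $z=(\zeta,h_0)\notin S$ and put

$$r:=d_S(z),\qquad Q:=\zeta+\tfrac{r\varepsilon}2\Delta,\qquad h_1:=h_0+r(1+\varepsilon).$$

The ball $z+rB$ contains $Q\times\{h_1\}$ and misses the interior of $S$. Hence $g\ge h_1$ on $Q$. If $(w,h)\in P_S(z)$, then (3.2) and the Lipschitz property of $g$ give

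$$\varepsilon\operatorname{dist}(w,Q)\le h_1-h\le h_1-g(w)\le\tfrac45\varepsilon\operatorname{dist}(w,Q).$$

So $w\in Q$ and $h=g(w)=h_1$. We conclude that

$$h_1=\min_Qg,\qquad P_S(z)=\{w\in Q:\ g(w)\le h_1\}\times\{h_1\}.\tag{3.3}$$

Assertion (a) now follows from Proposition 3.1(a).

For $z=(0,-t(1+\varepsilon))$ with $t>0$, the first equality in (3.3) reads

$$\min_{(r\varepsilon/2)\Delta}g=(r-t)(1+\varepsilon).$$

The left side is nonincreasing in $r$ and the right side is strictly increasing, so this equation determines $r$. Let $z_0$ correspond to $t=1/\varepsilon$. By Proposition 3.1(b) the solution is $r=t$, and $P_S(z_0)=\{0\}$.

The point $14z_0$ corresponds to $t=14/\varepsilon$. If $0$ belonged to $P_S(14z_0)$, then (3.3) would give $h_1=0$, hence $r=t$ and $\min_{7\Delta}g=0$. This contradicts $g(m)<0$. □

**Remark 3.1.** Let $\eta^k\in D$ have ones in block $k$ and zeros elsewhere. For $s\ge0$, the set $-s(0,\eta^k)+(s+\frac12)\Delta$ contains $0$ and misses $U(0)$, so the minimum of $F$ on it is $0$. By (3.3), $d_S$ grows at unit rate along the ray issuing from $z_0$ in the direction $-(\frac\varepsilon2(0,\eta^k),1+\varepsilon)$. As $k\to\infty$ these directions converge weakly, but not in norm, to the direction of $z_0$, along which (1.1) fails.

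The set $S$ is not a Tchebyshev set. Indeed, $F$ attains its minimum over $3\Delta$ both at $0$ and at $(0,x)$, where $x_{k,k}=1$ for all $k$ and the other entries vanish.

## 4. Moreau envelopes with acyclic proximal mappings

We now show that an approximate form of the behavior in Remark 3.1 occurs in general. From here on $X\ne\{0\}$ is an arbitrary Banach space, and $f:X\to\mathbb R\cup\{+\infty\}$ is a proper function satisfying:

(H1) the set $\{y:\ \|y\|\le r,\ f(y)\le r'\}$ is weakly compact for all reals $r,r'$;

(H2) $f+\alpha\|\cdot\|^2$ is bounded from below for every $\alpha>0$.

Both hold for the indicator function of a nonempty boundedly weakly compact set. In a reflexive space, (H1) holds for every weakly sequentially lower semicontinuous function. We write $K_r$ for the set in (H1) with $r'=r$, endowed with the weak topology. The function $f$ is lower semicontinuous on each $K_r$, and also on $X$ for the norm.

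**Lemma 4.1.** *Let $\lambda>0$.*

(a) *For each $\theta>1$ there is $C$ such that $\|z-y\|\le\theta\|z\|+C$ whenever $y\in P_\lambda f(z)$.*

(b) *The mapping $P_\lambda f$ has nonempty values and sends each bounded set into some $K_r$. The part of its graph lying in $X\times K_r$ is closed.*

**Proof.** Fix $\bar y\in\operatorname{dom}f$, and consider the points $y$ with

$$f(y)+q(z-y)/\lambda\le f(\bar y)+q(z-\bar y)/\lambda .$$

If $f\ge-\alpha\|\cdot\|^2-\beta$, they satisfy

$$(1-4\alpha\lambda)\|z-y\|^2\le\|z-\bar y\|^2+4\alpha\lambda\|z\|^2+2\lambda(f(\bar y)+\beta).$$

Taking $\alpha$ small gives (a). It also shows that these points lie in a fixed $K_r$ when $z$ stays bounded, so the infimum is attained. Finally, $e_\lambda f$ is upper semicontinuous. Hence $(z,y)\mapsto f(y)+q(z-y)/\lambda-e_\lambda f(z)$ is lower semicontinuous on $X\times K_r$, which gives the closedness. □

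For $\lambda=\mu+s$ with $\mu,s>0$, the convexity of $q$ yields

$$e_\lambda f(x+sv)\le e_\mu f(x)+sq(v)\quad\text{for all }x,v\in X.\tag{4.1}$$

For an indicator function, (1.1) says that equality holds in the direction $v=(x-y)/\mu$. The next theorem gives approximate equality. We apply the coincidence lemma in a finite-dimensional quotient, where weak continuity suffices, and lift back to $X$ by a nearly optimal continuous selection of Bartle–Graves type.

**Theorem 4.1.** *Assume* (H1) *and* (H2). *Let $\lambda=\mu+s$ with $\mu,s>0$, and suppose that all values of $P_\lambda f$ are weakly acyclic. Let $x,a\in X$, let $\varepsilon>0$, and let $W$ be a weak neighborhood of $0$. Then there are $v\in X$ and $y\in P_\lambda f(x+sv)$ such that, with $u:=(x+sv-y)/\lambda$,*

(i) $e_\lambda f(x+sv)\ge e_\mu f(x)+sq(v)-\varepsilon$;

(ii) $\|v-a\|\le\|u-a\|+\varepsilon$ *and* $q(u)\le q(v)+\varepsilon$;

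(iii) $u\in\mu^{-1}(x-P_\mu f(x))+W$.

**Proof.** *Step 1: constants.* Apply Lemma 4.1 with $1<\theta<\lambda/s$. We find $R>\|a\|$ and a set $K=K_r$ such that

$$\|v\|\le R+1,\quad y\in P_\lambda f(x+sv)\quad\Longrightarrow\quad y\in K,\quad\|x+sv-y\|\le\lambda R.\tag{4.2}$$

We may suppose that $W=\{h:\ |\langle x_j^*,h\rangle|<1,\ j=1,\dots,l\}$. Let $O$ be the weakly open set on the right of (iii). The set $K':=\{y\in K:\ (x-y)/\mu\notin O\}$ is weakly compact and misses $P_\mu f(x)$. So there is $\gamma\in(0,\varepsilon)$ such that

$$f(y)+q(x-y)/\mu>e_\mu f(x)+\gamma\quad\text{for all }y\in K'.$$

Choose $\kappa\in(0,\frac12]$ and then $\delta\in(0,\frac12]$ so small that

$$\delta+s(2\kappa R+\delta)\le\gamma,\qquad\delta(1+1/s)\le\kappa\varepsilon.\tag{4.3}$$

*Step 2: the quotient.* For $\|x^*\|_*\le1$, the function $y\mapsto f(y)+\langle x^*,x-y\rangle^2/(2\mu)$ is lower semicontinuous on $K$. The supremum of these functions is $f(y)+q(x-y)/\mu$. By compactness, the maximum of finitely many of them exceeds $e_\mu f(x)-\delta$ on $K$ and exceeds $e_\mu f(x)+\gamma$ on $K'$.

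Let $T:X\to\mathbb R^n$, $n\ge1$, be a continuous linear surjection whose kernel is annihilated by these finitely many functionals and by $x_1^*,\dots,x_l^*$. With the quotient norm $|\xi|_T:=\inf\{\|v\|:Tv=\xi\}$, we get

$$f(y)+\frac{|T(x-y)|_T^2}{2\mu}>\begin{cases}e_\mu f(x)-\delta&\text{if }y\in K,\\ e_\mu f(x)+\gamma&\text{if }y\in K'.\end{cases}\tag{4.4}$$

*Step 3: the lifting.* Put $\Phi(v):=q(v)+\kappa\|v-a\|$ and $\varphi(\xi):=\inf\{\Phi(v):Tv=\xi\}$. The function $\varphi$ is finite and convex, hence continuous. There is a continuous map $\sigma:\mathbb R^n\to X$ with

$$T\sigma(\xi)=\xi,\qquad\Phi(\sigma(\xi))<\varphi(\xi)+\delta.\tag{4.5}$$

Indeed, let $L$ be a linear right inverse of $T$. If $v_0$ satisfies both conditions at $\xi_0$, then $v_0+L(\xi-\xi_0)$ satisfies them for $\xi$ near $\xi_0$. Both conditions are convex in the lift, so a partition of unity joins these local choices.

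For $|\xi|_T\le R$ we have $q(\sigma(\xi))\le R^2/2+2\kappa R+\delta$, and therefore $\|\sigma(\xi)\|\le R+1$.

*Step 4: the coincidence.* Let $B:=\{\xi:|\xi|_T\le R\}$ and

$$\Gamma:=\{(\xi,y)\in B\times K:\ y\in P_\lambda f(x+s\sigma(\xi))\}.$$

This space is compact by Lemma 4.1, and the projection $\pi(\xi,y):=\xi$ has acyclic fibers. The map $\rho(\xi,y):=T(x+s\sigma(\xi)-y)/\lambda$ is continuous, and takes its values in $B$ by (4.2). Lemma 2.1 gives a point $(\xi,y)$ where $\pi=\rho$.

Put $v:=\sigma(\xi)$, and define $u$ as in the statement. Then $\|u\|\le R$ and $Tu=Tv=\xi$. Since $\lambda u=(x-y)+sv$, we also have $T(x-y)=\mu\xi$. Hence

$$\frac{|T(x-y)|_T^2}{2\mu}\le\mu q(u).\tag{4.6}$$

From (4.4), (4.6) and (4.1) we obtain

$$e_\mu f(x)-\delta+sq(u)<f(y)+\lambda q(u)=e_\lambda f(x+sv)\le e_\mu f(x)+sq(v).\tag{4.7}$$

In particular $q(u)\le q(v)+\delta/s$. On the other hand, (4.5) gives

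$$q(v)+\kappa\|v-a\|\le q(u)+\kappa\|u-a\|+\delta .$$

By (4.3), these two inequalities imply (ii). The second also gives $q(v)\le q(u)+2\kappa R+\delta$. Combining this with (4.7) and (4.3), we get (i) and

$$f(y)+\mu q(u)\le e_\mu f(x)+s\big(q(v)-q(u)\big)\le e_\mu f(x)+\gamma .$$

By (4.4) and (4.6), $y\notin K'$, that is, $(x-y)/\mu\in O$. This vector differs from $u$ by an element of $\ker T$, and $O+\ker T=O$. This proves (iii). □

**Corollary 4.1.** (a) *Under the assumptions of Theorem 4.1, for every $x\in X$,*

$$e_\mu f(x)=\sup_{z\in X}\Big[e_\lambda f(z)-\frac{\|z-x\|^2}{2(\lambda-\mu)}\Big].$$

(b) *Let $S$ be boundedly weakly compact, with all sets $P_S(z)$ weakly acyclic. Then*

$$\sup_{\|z-x\|=r}d_S(z)=d_S(x)+r\quad\text{for all }x\notin S,\ r>0 .$$

**Proof.** Assertion (a) follows from (4.1) and (i). For (b), put $d:=d_S(x)$, and apply (i) to $\psi_S$ with $\mu=d$ and $s=r$. This gives

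$$d+r\|v\|^2-2\varepsilon\le\frac{d_S(x+rv)^2}{d+r}\le\frac{(d+r\|v\|)^2}{d+r}=d+r\|v\|^2-\frac{dr}{d+r}(1-\|v\|)^2 .$$

As $\varepsilon\downarrow0$ we get $\|v\|\to1$ and $d_S(x+rv)\to d+r$. It remains to normalize $v$ and use the Lipschitz property of $d_S$. □

In the terminology of [17], assertion (b) says that $S$ is a $\gamma$-sun. In particular $S$ satisfies Vlasov's condition [8, (4.7)], with no assumption on the norm. By Theorem 3.1, "$\gamma$-sun" cannot be replaced here by "sun".

## 5. Convexity in smooth spaces

Vlasov [15] obtained convexity in spaces with strictly convex dual by following an increasing sequence of balls whose union is a half-space. We use the same idea for envelopes. When the norm is merely smooth, properties (ii) and (iii) of Theorem 4.1 allow us to make the directions converge.

**Theorem 5.1.** *Let $X$ be a smooth Banach space, and let $f$ be a proper function satisfying* (H1) *and* (H2). *Suppose that $P_\lambda f(z)$ is weakly acyclic for all $\lambda>0$ and $z\in X$. Then $f$ is convex in each of the following cases:*

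(a) *$\operatorname{dom}f$ is bounded;*

(b) *the dual norm is strictly convex, as happens when $X$ is reflexive;*

(c) *$X$ has the point of continuity property and every $P_\lambda f$ is single-valued.*

**Proof.** Fix $x_0\in X$ and $\mu,\varepsilon>0$. Put $\lambda_n:=2^n\mu$ and $\varepsilon_n:=2^{-n-1}\varepsilon$. Choose $y_0\in P_\mu f(x_0)$, and let $u_0:=(x_0-y_0)/\mu$.

Given $x_n,y_n,u_n$, apply Theorem 4.1 at $x_n$, with $\mu$ and $s$ both replaced by $\lambda_n$, with $a=u_n$, with error $\varepsilon_n$, and with a weak neighborhood $W_n$ of $0$. In cases (a) and (b) we take $W_n=X$. In case (c) it is specified below. We obtain $v_n$ and

$$x_{n+1}:=x_n+\lambda_nv_n,\qquad y_{n+1}\in P_{\lambda_{n+1}}f(x_{n+1}),\qquad u_{n+1}:=\frac{x_{n+1}-y_{n+1}}{\lambda_{n+1}},$$

which satisfy

$$e_{\lambda_n}f(x_n)\ge e_\mu f(x_0)+\sum_{k<n}\lambda_kq(v_k)-\varepsilon,\tag{5.1}$$

$$\|v_n-u_n\|\le\|u_{n+1}-u_n\|+\varepsilon_n,\qquad q(u_{n+1})\le q(v_n)+\varepsilon_n.\tag{5.2}$$

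Put

$$\Lambda(v,g):=q(v)+q^*(g)-\langle g,v\rangle\ge\tfrac12(\|v\|-\|g\|_*)^2 .$$

Fix $y\in\operatorname{dom}f$, and let $g_n:=J((x_n-y)/\lambda_n)$. Then

$$e_{\lambda_n}f(x_n)\le f(y)+q(x_n-y)/\lambda_n=f(y)+\langle g_n,x_n-y\rangle-\lambda_nq^*(g_n).$$

Since $x_n=x_0+\sum_{k<n}\lambda_kv_k$ and $\lambda_n=\mu+\sum_{k<n}\lambda_k$, inequality (5.1) becomes

$$\mu q^*(g_n)+\sum_{k<n}\lambda_k\Lambda(v_k,g_n)\le f(y)+\langle g_n,x_0-y\rangle-e_\mu f(x_0)+\varepsilon .$$

Thus $(g_n)$ is bounded. Let $g_y$ be a weak* cluster point. By weak* lower semicontinuity,

$$0\le\sum_{k\ge0}\lambda_k\Lambda(v_k,g_y)\le f(y)+\langle g_y,x_0-y\rangle-e_\mu f(x_0)+\varepsilon.\tag{5.3}$$

In particular $\Lambda(v_k,g_y)\to0$. It follows that $(v_k)$ is bounded, and so is $(u_k)$ by (5.2).

It suffices to prove that $g_y$ does not depend on $y$. Indeed, (5.3) then gives a continuous affine minorant of $f$ with value $e_\mu f(x_0)-\varepsilon$ at $x_0$. Since $f$ is lower semicontinuous and satisfies (H2), we have $e_\mu f(x_0)\to f(x_0)$ as $\mu\downarrow0$. So $f$ is a supremum of affine functions.

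In case (b), let $g=g_y$ and $g'=g_{y'}$. Then

$$\tfrac12q^*(g)+\tfrac12q^*(g')-q^*\big(\tfrac{g+g'}2\big)\le\tfrac12\Lambda(v_k,g)+\tfrac12\Lambda(v_k,g')\to0 .$$

The strict convexity of $q^*$ gives $g=g'$.

In the other two cases we show that $(u_n)$ converges in norm to some $u$. Then $v_n\to u$ by (5.2), so $\Lambda(u,g_y)=0$. By smoothness, $g_y=J(u)$ for every $y$, as required.

In case (a), the definitions give

$$2(u_{n+1}-u_n)=v_n-u_n+(y_n-y_{n+1})/\lambda_n .$$

By (5.2), $\|u_{n+1}-u_n\|\le\varepsilon_n+\operatorname{diam}(\operatorname{dom}f)/\lambda_n$, and these numbers are summable.

In case (c), property (iii) reads $u_{n+1}\in u_n+W_n$. We choose $W_n$ by means of the well-ordered partitions used in the theory of fragmentability [12]. For each integer $j\ge1$, let $B_j$ be the closed ball of radius $j$ about $0$. Remove from $B_j$, by transfinite induction, nonempty relatively weakly open subsets of the remainder with diameter less than $1/j$. This gives a well-ordered partition $(V^j_\alpha)_\alpha$ of $B_j$ in which every union $\bigcup_{\beta\le\alpha}V^j_\beta$ is relatively weakly open. Let $\alpha_j(u)$ be the index of the piece containing $u$.

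We can choose $W_n$ so that, for the finitely many $j$ with $\|u_n\|\le j\le n$,

$$\alpha_j(u')\le\alpha_j(u_n)\quad\text{for all }u'\in(u_n+W_n)\cap B_j .$$

For $j\ge\sup_n\|u_n\|$, the ordinals $\alpha_j(u_n)$, $n\ge j$, are then nonincreasing, hence eventually constant. So a tail of $(u_n)$ has diameter less than $1/j$, and $(u_n)$ is a Cauchy sequence. □

Applying the theorem to indicator functions gives the following.

**Corollary 5.1.** *Let $X$ be a smooth Banach space.*

(a) *Every weakly compact set with weakly acyclic sets of nearest points is convex. In particular, every weakly compact Tchebyshev set is convex.*

(b) *If the dual norm is strictly convex, the same holds for boundedly weakly compact sets. In particular it holds for weakly closed sets when $X$ is reflexive.*

(c) *If $X$ has the point of continuity property, every boundedly weakly compact Tchebyshev set is convex.*

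Assertion (b) removes the uniformity assumption from the convexity statement of [8, Theorem 4.5(c)]. It also shows that the norm in Theorem 3.1 cannot be smooth. For the Hilbert norm, a weakly closed set with weakly acyclic sets of nearest points is convex, while after an arbitrarily small change of norm such a set need not even be a sun.

We do not know whether assertion (c) holds in every smooth Banach space.
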